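# Counting Predictions over Incomplete Information: From Nearest Neighbors to a Dichotomy for Monadic Second-Order Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

An incomplete training set has exponentially many possible worlds. The *counting query* of Karlaš et al. asks how many of them lead to a given prediction. We determine when this query is tractable for every classifier definable in monadic second-order logic (MSO) over unary and binary relations. The setting includes Codd tables of any width and uncertain graphs, and it allows negation, inequalities and reachability.

To each sentence we attach an explicit family of *essential patterns*. If they have bounded treewidth, counting takes polynomial time. Otherwise it is #W[1]-hard. The same dichotomy holds for MSO queries on tuple-independent and block-independent probabilistic databases of arity two. The tractable side contains recursive queries whose counts are determinants. A single kind of query plan, built from joins, sums and linear combinations, solves every tractable case.

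## 1 Introduction

When training data has missing values, a prediction may depend on how they are filled in. Karlaš et al. [1] proposed two queries to measure this dependence. The checking query Q1 asks whether all possible worlds give the same prediction. The counting query Q2 asks how many worlds give each prediction. They answered both in polynomial time for nearest neighbor classifiers, used Q2 to guide data cleaning, and asked about other classifiers. We take up the general question: *for which classifiers can the possible worlds be counted efficiently?*

***Relational Queries over Incomplete Information.*** As observed in [1], Q2 is query evaluation on a block-independent probabilistic database. For independent facts, Dalvi and Suciu [5] classified the unions of conjunctive queries. Amarilli and Ceylan [9] showed that every other homomorphism-closed query on graphs is hard. Classifiers usually fall outside these classes, because adding a training example can change a prediction in either direction.

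***A Dichotomy for Definable Classifiers.*** We allow any classifier for which "the prediction is $y$" can be written in MSO. Its weighted count of worlds has a unique expansion into homomorphism counts of patterns. We show that the treewidth of these patterns decides the complexity.

The algorithm is the difficult direction. Each pattern of bounded treewidth is easy to count, but the expansion has exponentially many relevant patterns, and each coefficient is itself an exponential sum. We first show that bounded treewidth forces the patterns to be path-like outside a bounded set of vertices. We then sum all of them by a recurrence of polynomial size.

**Summary of Contributions**

- **(C1)** We prove a polynomial-time versus #W[1]-hard dichotomy for Q2, for all MSO sentences over relations of arity at most two (Theorem 1).
- **(C2)** We restrict the shape of the patterns of a tractable sentence (Lemma 6) and show that it has polynomial-size query plans (Section 3).
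- **(C3)** We show that #W[1]-hardness cannot be replaced by #P-hardness (Proposition 1).

**Moving Forward** Arity three and higher is left open. Our classifiers compare values only for equality, so numerical kernels are covered only after preprocessing, as in Example 1. The hardness result lets every relation be uncertain and lets facts be absent.

**Paper Organization** Section 2 gives the model and the theorem. Section 3 presents the algorithm, Section 4 the hardness results, and Section 5 the application to cleaning. Sections 6 and 7 discuss related work and conclude. The longer proofs are in the appendices.

## 2 Counting Queries for Definable Classifiers

**Data Model** Fix an infinite set $\mathbb D$ of values and a finite schema of unary and binary relations. Each relation has a key, which is a subset of its columns. Facts with the same relation and the same key values form a *block*.

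**Definition 1 (Incomplete Dataset).** An incomplete dataset $\mathcal D$ gives a nonempty list of candidates for each of finitely many blocks. A candidate is a fact of the block or the symbol $\bot$, meaning no fact. Candidates may repeat.

**Definition 2 (Possible Worlds).** A possible world chooses one entry from each list and consists of the chosen facts.

A Codd table is stored with one binary relation per column, keyed by the row identifier. Keys that contain all columns give independent facts.

An MSO sentence may quantify over the facts of a world, the values in it, and sets of either. It may use equality, counting modulo fixed integers, and a finite set $S_0$ of constants. The constants include the labels and the values of the test example. Only the equalities among constants matter, so a classifier gives finitely many sentences.

**Definition 3 (Q2: Counting).** For a fixed sentence $\varphi$, $Q2_\varphi(\mathcal D)$ is the number of choices whose world satisfies $\varphi$.

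We add the key constraints to $\varphi$. We treat a fact $R(a,a)$ as a fact of a new unary relation, so binary facts have distinct arguments.

Let $S\supseteq S_0$ be finite, and call a fact *ground* if all its values lie in $S$. We use the following standard property of MSO [15].

> **(FS)** Finite sets of non-ground facts fall into finitely many *types*, which are invariant under renaming values outside $S$. If two sets share no value outside $S$, their types determine the type of their union. The ground facts of a world and the type of its other facts determine whether it satisfies $\varphi$.

***Connections to Probabilistic Databases.*** An *input* $w$ assigns rational weights to finitely many facts and weight zero to all others. Put
$$Z(w)=\sum_{H\models\varphi}\ \prod_{f\in H}w(f).$$
For nonnegative integer weights, $Z(w)$ equals Q2 on lists with $w(f)$ copies of each fact $f$ and one copy of $\bot$.

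Conversely, suppose that block $B$ has $n_f$ copies of $f$ and $n_B>0$ copies of $\bot$. Then Q2 equals $Z(w)\prod_B n_B$, where $w(f)=n_f/n_B$. If some $n_B$ is zero, we add a common parameter to all of them and interpolate. The same formula handles rational probabilities.

### 2.1 Essential Patterns

A *pattern* over $S$ is a finite multiset of atoms whose arguments are variables or constants from $S$, taken up to renaming variables. No binary atom has equal arguments. The *graph* $G(F)$ of a pattern $F$ joins two variables when they share an atom. A *component* of $F$ is a ground atom, or the set of atoms on one component of $G(F)$. Define
$$p_F(w)=\sum_{h:\,\mathrm{var}(F)\to\mathbb D\setminus S}\ \prod_{\alpha\in F}w(h(\alpha)).$$
Throughout, a term is zero if a substitution gives a binary atom equal arguments. Let $\mathrm{aut}(F)$ count the permutations of the atoms of $F$ that are induced by renamings of its variables. Equal atoms are distinguishable in this count.

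A *splitting* $F'\le F$ partitions the positions of each variable and makes each part a separate variable. The splittings of $F$ form a product of partition lattices, whose Möbius function we denote by $\mu$. Let $\varphi(F)=1$ if $F$ has no repeated atom and satisfies $\varphi$ when its variables are read as distinct new values. Otherwise let $\varphi(F)=0$.

**Definition 4 (Essential Pattern).** A pattern $F$ over $S$ is *essential* if
$$a(F):=\sum_{F'\le F}\mu(F',F)\,\varphi(F')\neq0 .$$

For any set $A$ of variables, Möbius inversion in the factors indexed by $A$ gives
$$\sum_{F'\le F\text{ splitting only }A}a(F')\;=\sum_{F'\le F\text{ not splitting }A}\mu(F',F)\,\varphi(F').\tag{1}$$

**Lemma 1.** The functions $p_F$ are linearly independent, and $Z=\sum_F a(F)\,p_F/\mathrm{aut}(F)$ in each degree.

*Proof.* In a nontrivial linear combination, take a pattern $F$ with the most variables. Evaluate on $F$ itself, with indeterminate weights. No other pattern of the combination produces the monomial of $F$.

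The degree-$m$ part of $Z$ is $\frac1{m!}\sum\varphi(f_1,\dots,f_m)\prod_i w(f_i)$, summed over sequences of facts. Read each sequence as a pattern, substitute $\varphi(F)=\sum_{F'\le F}a(F')$, and collect terms by $F'$. Each pattern has $m!/\mathrm{aut}(F')$ distinct orderings. ∎

**Theorem 1.** Let $\varphi$ be an MSO sentence over unary and binary relations.

1. If the graphs of its essential patterns over $S_0$ have bounded treewidth, then $Z$ and $Q2_\varphi$ are computable in polynomial time.
2. Otherwise $Q2_\varphi$ is #W[1]-hard: with an oracle for it, the $k$-cliques of an $n$-vertex graph can be counted in time $f(k)\,n^{O(1)}$.

Bounded treewidth is therefore the exact criterion for tractability unless FPT = #W[1]. That equality would contradict the Exponential Time Hypothesis.

**Example 1.** Consider $K$-NN with fixed $K$, fixed labels and any kernel. As in [1], sum over the candidate that is the $K$-th nearest. Replace each candidate by a constant recording its label and whether it is nearer than, equal to, or farther than this one. The sentence says that only these constants occur as cell values, one row is "equal", $K-1$ rows are "nearer", and these rows elect $y$. Its essential patterns have no edges, so Q2 is tractable.

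**Example 2.** Suppose that each row has an uncertain pointer to another row or to a label. The sentence says that the pointers contain no cycle and that the chain from the test row $t$ ends at the label $y$. By the matrix-tree theorem [17],
$$Z=\det(I+L)\cdot\big((I+L)^{-1}\big)_{t,y},$$
where $L$ is the out-degree Laplacian of $w$. Expanding the inverse and $\exp\operatorname{tr}\log(I+L)$ gives unions of paths and cycles with pendant edges. These patterns are arbitrarily long, but have treewidth at most two. If the acyclicity condition is dropped, Q2 counts weighted simple paths and is #P-hard [18].

## 3 Efficient Solutions for Counting Queries

***Summary of Results.***

| Essential patterns | Complexity of Q2 | Section |
|---|---|---|
| Bounded treewidth | Polynomial time | 3 |
| Unbounded treewidth | #W[1]-hard | 4 |

***Structure of This Section.*** Section 3.1 introduces plans and regular series. Section 3.2 restricts the shape of essential patterns. Section 3.3 constructs the plans.

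### 3.1 Two Building Blocks

**Setup** We write $F$ for $p_F$. A *series* is a formal rational combination of patterns, graded by the number of atoms. The series over $S$ form a power series ring $\mathcal R_S$ whose indeterminates are the connected patterns. A *linear form* is a series of connected patterns. For a finite set $X$ of new constants, we use three operators.

- $E_X^\kappa$ sums over all ways to replace some variables by constants from $X$, with a factor $\kappa$ for each replaced variable. It is an automorphism of $\mathcal R_{S\cup X}$ with inverse $E_X^{-\kappa}$. We write $E_X=E_X^1$.
- $\sum_x$ turns the constant $x$ into a variable and discards patterns without $x$.
- $\partial_O$ sums over the isomorphisms from a pattern $O$ to a union of components, and deletes that union. Up to a constant factor, it is a product of partial derivatives.

For $\Psi\in\mathcal R_S$, the series $E_X\Psi$ is the same function expanded over $S\cup X$. Its graphs are subgraphs of those of $\Psi$.

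We may also read $X$ as a set of free variables, while the other variables range over $\mathbb D\setminus S$. We then write $\Psi(x)$ or $\Psi(x,y)$. The operator $E_X$ converts this reading into the one in which variables avoid $X$.

**Building Block 1: Plans** A *plan* is a circuit in which each gate denotes a linear combination of patterns with a common set of free variables. The input gates are $1$ and single atoms. The other gates take a rational linear combination, take a product, permute the names of free variables, or sum out a free variable.

A series is *liftable* if a plan for its degree-$m$ part can be built in time $\mathrm{poly}(m)$, using a number of variable names that does not depend on $m$.

If $Z$ is liftable, it is computable in polynomial time. Indeed, its degree on $w$ is at most the number of facts of nonzero weight, and each gate is a table of polynomial size. To control bit lengths, we clear denominators in each degree, evaluate modulo enough primes, and apply Chinese remaindering.

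A power series in finitely many indeterminates is *effective* if its coefficients up to degree $m$ are computable in time $\mathrm{poly}(m)$. "Definable" means definable in MSO over the atoms and variables of a pattern.

**Lemma 2.** Liftable series are closed under:

- (a) linear combinations, products, $\sum_x$, and substitution of series without constant term into effective power series;
- (b) *definable rewritings*: summing over all definable choices of a bounded number of atoms, which are deleted, and of disjoint sets of variables $Y_1,\dots,Y_p$, each replaced by a fixed constant with a factor $\kappa_i^{|Y_i|}$;
- (c) dividing the coefficient of $F$ by $n(F)$ and discarding $F$ when $n(F)=0$, where $n(F)$ is a finite sum of numbers of definable tuples.

Part (b) includes $E_X^\kappa$, $\partial_O$, and restriction to a definable class of patterns.

**Building Block 2: Regular Series** A series $\Psi$ is *regular* if for every finite $X$ we can write $E_X\Psi=g(\lambda_1,\dots,\lambda_s)$, with $g$ effective and each $\lambda_i$ a linear form. Nothing is assumed about computing the $\lambda_i$.

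**Lemma 3.**

- (a) $Z$ is regular.
- (b) Regularity is preserved by linear combinations, $E_X$, $\partial_O$, and identifying constants.
- (c) Every regular $\Psi$ is an effective power series in regular linear forms. Each of these forms is the linear part of a linear combination of derivatives $\partial_O\Psi$.

We simplify a series by marking part of each pattern. Let $O$ be a pattern over $S\cup X$ that contains every constant of $X$. A *copy* of $O$ in a pattern $F$ over $S$ is an injection of atoms induced by an injection $X\cup\mathrm{var}(O)\to\mathrm{var}(F)$, such that the images of $\mathrm{var}(O)$ occur in no other atom. The operator $D_O$ sums over copies, deletes the copy, and renames the image of each $x\in X$ to $x$. It is a definable rewriting.

**Lemma 4.**

- (a) If $\Psi$ is regular, then $E_X^\kappa D_O\Psi$ is regular for some positive integer $\kappa$.
- (b) Let $\mathcal O$ be finite. If $D_O\Psi$ is liftable for all $O\in\mathcal O$, then so is the part of $\Psi$ on patterns containing a copy of a member of $\mathcal O$.

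Call a series *small* if its graphs have bounded matching number. Write $\Psi\approx\Psi'$ if the difference is a liftable series plus a small one. Call $\Psi$ *weakly liftable* if, for every finite $X$, the part of $E_X\Psi$ on patterns with edgeless graphs is liftable.

**Lemma 5.** Liftable series and regular series are weakly liftable. If $\Psi$ is weakly liftable and $\Psi\approx0$, then $\Psi$ is liftable.

Appendix A proves Lemmas 2–5.

### 3.2 The Shape of Essential Patterns

A *$q$-spider* consists of $q$ paths of length two that share one endpoint and are otherwise disjoint. Its *legs* are the $q$ edges that avoid this center. A *spider* is a 3-spider. A graph with a spider minor has a spider subgraph.

**Lemma 6.** If the essential patterns have bounded treewidth, then there are $q$ and $r$ such that each of their graphs has no $q$-spider minor after at most $r$ vertices are deleted.

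**Key Idea** A world cannot contain a fact twice. Placing two legs on the same fact therefore gives zero, and this yields a linear relation among coefficients. The relation forces some essential pattern to connect the two legs. With many spiders, we can arrange such connections into a wall of large treewidth. Appendix B gives the proof.

**Example 3.** Let $\varphi$ say that the facts are the edges of a tree. Every proper splitting of a tree is disconnected, so every tree is essential. Lemma 6 and Theorem 1 show that Q2 is hard, although we have exhibited only patterns of treewidth one.

### 3.3 The Algorithm

Let $\mathcal K$ be a class of graphs closed under subgraphs. Call it *easy* if a regular series is liftable whenever it is the sum of a liftable series and a series whose graphs have all their components in $\mathcal K$.

By Lemmas 2 and 3(c), it suffices to check this for regular linear forms $\lambda=\nu+\theta$, where $\nu$ is a liftable linear form and $\theta$ is a linear form with graphs in $\mathcal K$.

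**Lemma 7.** The class of graphs with no spider and no cycle of length at least five is easy.

**Key Idea** We scan such a graph from one end. By regularity, a vector of constant dimension summarizes the scanned part. This gives a linear recurrence, whose transitions we recover by marking and whose boundary terms we recover from Lemma 5. Appendix C gives the proof.

**Lemma 8.** Let $\mathcal K'$ be easy, and let $J$ be a graph without isolated vertices. Suppose that for every connected $G\in\mathcal K$:

- if $G$ has no subgraph $J$, then $G\in\mathcal K'$;
- deleting the vertices of any subgraph $J$ leaves a graph in $\mathcal K'$.

Then $\mathcal K$ is easy.

*Proof.* Take $\lambda=\nu+\theta$ as above. Let $X=V(J)$, and let $\mathcal O$ contain all patterns with one binary atom on each edge of $J$.

For $O\in\mathcal O$, Lemma 4(a) makes $E_X^\kappa D_O\lambda$ regular. The contribution of $\nu$ is liftable, and that of $\theta$ has its graphs in $\mathcal K'$. So this series is liftable, and applying $E_X^{-\kappa}$ shows that $D_O\lambda$ is liftable.

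By Lemma 4(b), the part of $\lambda$ on graphs containing $J$ is liftable. The remaining part of $\nu$ is liftable by Lemma 2(b), and the remaining part of $\theta$ has its graphs in $\mathcal K'$. Since $\lambda$ is regular and $\mathcal K'$ is easy, $\lambda$ is liftable. ∎

*Proof of Theorem 1(1).* We enlarge the class of Lemma 7 in three steps.

*No spider.* In a connected graph without a spider, a cycle of length at least five meets every edge. Otherwise a path of length two would leave the cycle and form a spider. Lemma 8 with $J$ a single edge shows that graphs without a spider form an easy class.

*Boundedly many spiders.* For each $j$, the graphs without $j$ disjoint spiders form an easy class. To pass from $j$ to $j+1$, apply Lemma 8 with $J$ the union of $j$ disjoint spiders.

*The general case.* Let $\mathcal H$ be the class of graphs satisfying the conclusion of Lemma 6. We first bound the number of disjoint spiders in a connected $G\in\mathcal H$ that has no $q$-spider subgraph.

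A connected graph with $n$ disjoint spiders has an $(n+2)$-spider minor. To see this, contract the spiders and join them by a minimal tree. Their degrees in the tree sum to at most $2n-2$. At least $n+2$ legs are therefore untouched by the tree, and we contract everything else into a center.

Now delete the at most $r$ exceptional vertices from $G$. Each is adjacent to fewer than $q$ components that contain an edge, and each component has fewer than $q$ disjoint spiders. This gives the required bound.

The members of $\mathcal H$ without a $q$-spider subgraph thus form an easy class. By Lemma 8 and induction, so do those without $j$ disjoint $q$-spiders. For $j=r+1$, this is all of $\mathcal H$. Since $Z$ is regular and its graphs lie in $\mathcal H$, it is liftable. ∎

## 4 Hardness of Counting Queries

We use the following theorem of Dalmau and Jonsson [12]. Counting homomorphisms from a recursively enumerable class of structures of bounded arity and unbounded treewidth is #W[1]-hard, with the source structure as parameter.

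*Proof of Theorem 1(2).* Whether a pattern is essential is decidable. Let $F$ be essential, with atoms $\alpha_1,\dots,\alpha_m$. Give each atom its own constraint relation $C_i$ over $[n]$. For $F'\le F$, let $N(F')$ count the maps $\mathrm{var}(F')\to[n]$ that satisfy all constraints. By [12], it suffices to compute $N(F)$ in time $f(m)\,n^{O(1)}$.

For $P\le F$, define inputs $w_1,\dots,w_m$ on the values $\mathrm{var}(P)\times[n]$. The input $w_i$ gives weight one to each fact obtained from the $i$-th atom of $P$ by replacing its variables $v$ with pairs $(v,b_v)$, where the $b_v$ satisfy $C_i$.

Interpolation extracts the degree-$m$ part of $Z$. Inclusion–exclusion over the inputs $\sum_{i\in I}w_i$ then yields
$$\sum_{f_1,\dots,f_m}\varphi(f_1,\dots,f_m)\prod_i w_i(f_i)=\sum_{F'\le P}a(F')N(F').$$
All oracle calls use nonnegative integer weights of polynomial magnitude. Möbius inversion over $P$ gives $a(F)N(F)$, and $a(F)\ne0$. ∎

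**Proposition 1.** If FPT ≠ #W[1], then for some sentence $\varphi$, the problem $Q2_\varphi$ is neither computable in polynomial time nor #P-hard.

*Proof.* We use delayed diagonalization [21]. The assumption implies FP ≠ #P.

A Turing machine runs through all pairs of a sentence $\psi$ and a polynomially clocked oracle machine $M$, and signals after finishing each pair. Let $\tau$ be the time of the last signal, initially zero. For the current pair, the machine searches for a formula on which $M$ fails to solve #SAT, when the oracle is $Q2_\psi$ restricted to worlds with at most $\tau^2$ values. That oracle is computable in polynomial time, so the search ends.

Trakhtenbrot's construction [22] gives a sentence $\varphi$ over unary and binary relations whose models are the linearly ordered $\tau\times\tau$ computation tables of this machine, for the signal times $\tau$. All queries made while processing $(\varphi,M)$ are too short to contain a later table. So $M$ also fails with the oracle $Q2_\varphi$.

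The number of order facts in a model determines its number of values. No proper splitting of a model is therefore a model, and every model is essential. Their graphs are arbitrarily large cliques, so Theorem 1(2) applies. ∎

## 5 Application: Certain Predictions and Data Cleaning

**Corollary 1.** Suppose that the sentences of a classifier satisfy Theorem 1(1). Then Q1, and the distribution of the prediction after any set of cleaning decisions, are computable in polynomial time.

*Proof.* A label is certain exactly when its count equals the number of all choices. Cleaning a cell replaces its list by a single candidate, which gives another incomplete dataset. ∎

The CPClean algorithm of [1] accesses a classifier only through these quantities, so it applies to every such classifier.

## 6 Related Work

**Learning over Incomplete Data.** Fan and Koutris [2] extended [1] to functional dependencies. Their dichotomy fixes the nearest neighbor classifier and varies the constraints. Other work treats naive Bayes [3] and certain models for regression and support vector machines [4].

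**Probabilistic Databases.** Besides [5, 9], dichotomies are known for self-join-free conjunctive queries on block-independent databases [6] and for fragments with negation [7, 8]. Within their fragments they prove #P-hardness, which Proposition 1 rules out in our generality. Tractability is undecidable already for first-order sentences [7]. MSO queries are tractable when the *data* has bounded treewidth [10], whereas Theorem 1 places no restriction on the data.

**Homomorphism Expansions.** Our hardness proof adapts the method of Curticapean, Dell and Marx [11] for isolating one homomorphism count. Dawar, Pago and Seppelt [13] relate expansions of bounded treewidth to symmetric circuits with polynomial-size orbits. Such circuits can still have superpolynomial total size. Our character sums are related to Curticapean's use of Cai–Fürer–Immerman graphs [14], and Lemma 2 uses the automata method of [15, 16].

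## 7 Conclusion

For MSO-definable classifiers on Codd tables and graphs, possible worlds can be counted in polynomial time exactly when the essential patterns have bounded treewidth, assuming FPT ≠ #W[1]. Nearest neighbor counting and matrix-tree computations both satisfy this criterion. The main open question is whether it remains sufficient for MSO at higher arity.

## A The Building Blocks

### A.1 Proof of Lemma 2

Split every gate by degree and discard degrees above the one needed.

(a) An effective series has polynomially many monomials of degree at most $m$, and we evaluate each by products. For $\sum_x$, split each gate according to whether $x$ occurs, treat $x$ as one more free variable, and sum it out at the end.

(b) Expanding a gate gives a weighted sum of parse trees. Each tree builds a pattern using boundedly many free variables. Once the chosen atoms and variables are marked, a deterministic finite tree automaton checks the definable condition [15].

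Make one copy of each gate for each automaton state, each marking of its free variables, and each set of free variables that survive the rewriting. Deletions and substitutions take place at the input gates. Products combine copies whose markings agree. When a variable of $Y_i$ would be summed out, multiply by $\kappa_i$ instead. Omit the sum for any other variable that no longer occurs. The plan grows by a constant factor.

(c) Use automata for the definable tuples. For each state and each marking of the free variables, record how many partially chosen tuples lead to it. The record consists of constantly many numbers, each at most $\mathrm{poly}(m)$. The record of a parse tree is determined by those of its children, and it determines $n(F)$ at the root. Split the gates by their records and rescale at the output. ∎

### A.2 Proof of Lemma 3

(a) Work over $S\cup X$. By (FS), the types form a finite commutative monoid. In its rational algebra, put
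$$M(w)=\sum_H\mathrm{type}(H)\prod_{f\in H}w(f),$$
where $H$ ranges over sets of non-ground facts. The coordinates of $M$ are series, by the proof of Lemma 1.

Take $n$ copies of $w$ that share only the constants. This replaces $M$ by $M^n$ and each non-ground connected $p_F$ by $np_F$. Hence the coordinates of $\log M$ are linear forms. By (FS), $Z$ is a polynomial in the ground atoms and the coordinates of $\exp(\log M)$. The exponential of a fixed finite-dimensional algebra is effective.

(b) Linear combinations and $E_X$ are immediate. The operator $\partial_O$ commutes with $E_Y$ for new constants $Y$, because every component created by a substitution contains a constant of $Y$. By the chain rule, it sends $g(\lambda_1,\dots,\lambda_s)$ to a fixed combination of derivatives of $g$. Identifying constants also commutes with $E_Y$, and is a ring homomorphism that preserves linear forms.

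(c) Write $\Psi=g(\lambda_1,\dots,\lambda_s)$ with $s$ minimal. The $\lambda_i$ are then linearly independent, so combinations of the $\partial_O$ give all partial derivatives of $g$.

The linear parts of $g$ and its derivatives span all $s$ coordinates. Otherwise they would all vanish on a nonzero rational vector. The derivative of $g$ in that direction would be zero, and we could reduce $s$.

We therefore have combinations of derivatives of $\Psi$ that, after removing constant terms, have the form
$$\psi_i=\lambda_i+(\text{terms of order at least two in the }\lambda_j).$$
The $\psi_i$ are regular by (b). Formal inversion expresses each $\lambda_i$ as a power series in them.

Composition and inversion in a fixed number of indeterminates preserve effectiveness. They take polynomially many arithmetic operations, and scaling by a common denominator and comparing with a geometric majorant bounds the bit lengths. Thus each $\lambda_i$ is regular. ∎

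### A.3 Proof of Lemma 4

Let $\Gamma=\{\pm1\}^d$. Given at most $d$ *chosen* positions, assign distinct coordinate characters of $\Gamma$ to all but the last, and assign their product to the last. Give all other positions the trivial character. For any set $P$ of positions,
$$\sum_{g\in\Gamma}\prod_{p\in P}\chi_p(g)=\begin{cases}|\Gamma|&\text{if }P\text{ contains all or none of the chosen positions,}\\0&\text{otherwise.}\end{cases}\tag{2}$$

(a) Make this assignment for the positions of each $x\in X$ in $O$, with a common $d$. For a map $\gamma$ from these positions to $\Gamma$, let $O^\gamma$ have the constant $(x,\gamma(p))$ at each position $p$ of $x$. Put $\chi(\gamma)=\prod_p\chi_p(\gamma(p))$.

Apply $E_{X\times\Gamma}$ to $\Psi$, then apply $\sum_\gamma\chi(\gamma)\partial_{O^\gamma}$, and finally identify each $(x,g)$ with $x$. The result is regular by Lemma 3(b).

In each term, sum over the $\Gamma$-coordinate of every replaced variable. By (2), the term survives exactly when the positions of each $x$ all belong to one variable. Each replaced variable then contributes $\kappa=|\Gamma|$. The result is therefore $\kappa^{|X|}E_X^\kappa D_O\Psi$.

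(b) Multiply $D_O\Psi$ by $O$ and apply $\sum_x$ for each $x\in X$. This restores each pattern of $\Psi$, multiplied by its number of copies of $O$. Sum over $\mathcal O$ and apply Lemma 2(c). ∎

### A.4 Proof of Lemma 5

Liftable series are weakly liftable by Lemma 2.

Taking the edgeless part is a ring homomorphism. For regular series it therefore suffices, by Lemma 3, to lift the edgeless part of a regular linear form $\lambda$. That part is a finite combination of ground atoms plus $\sum_z f(z)$, where $f$ collects the patterns with one variable. Adjacent variables cannot both be replaced by $z$, so $f$ consists of the variable-free terms of $E_z\lambda$ that contain $z$. By regularity, $f$ is an effective series in finitely many atoms, and is liftable.

For the last claim, subtract the liftable summand. We may then assume that all matching numbers in $\Psi$ are at most $j$, and we use induction on $j$. The case $j=0$ is the definition with $X=\emptyset$.

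Let $O$ consist of $j$ binary atoms on a set $X$ of $2j$ distinct new constants. Each constant has only one position, so $E_XD_O\Psi=\partial_OE_X\Psi$. This series is edgeless, because every copy of $O$ is a maximum matching. It thus equals $\partial_O$ applied to the edgeless part of $E_X\Psi$, and is liftable.

By Lemma 4(b), the part of $\Psi$ with matching number $j$ is liftable. Subtract it and apply induction. ∎

## B The Shape of Essential Patterns

Assume that the essential patterns over $S_0$ have treewidth at most $k$. The same bound holds over every $S\supseteq S_0$, since $E_X$ only deletes vertices.

### B.1 Excluding Many Hosts

A *host system of order $n$* in a graph consists of $n$ *hosts* and three *windows* for each host. All of these are pairwise disjoint connected vertex sets. Each window contains an edge, is adjacent to its host, and has no other outside neighbors.

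**Lemma B.1.** For each $S$, the host systems of essential patterns over $S$ have bounded order.

*Proof.* Let $F$ be essential, with a host system of large order $n$. Replace it by an essential splitting with the most variables that still has such a system.

In each window, choose a binary atom $f$ on variables $u,v$, with $u$ adjacent to the host. Move into the host every component of the window minus $\{u,v\}$ that is adjacent to the host. Now only $u$ and $v$ can have neighbors outside the window. Call the atoms that join a window to its host the *links* of that window. Call the variables outside all windows *outer*.

We will keep the atoms outside the windows and change the contents of the windows. For a resulting pattern $P$, let $\hat a(P)$ be the sum of $a(P')$ over splittings that leave the outer variables intact. By (1), this is a fixed linear combination of values of $\varphi$ in which only outer variables are split. In particular, $\hat a(P)=0$ if $P$ repeats an atom without outer variables.

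*A signed sum.* A *background* is an input with two distinguished values $u,v\notin S$ and no ground facts. Choose a background for each window, and replace the window as follows.

- Take two copies of the background that share only $S$.
- Place $f$ in copy 1.
- Attach all links to copy 1 with sign $+$, or all to copy 2 with sign $-$.
- Add any set of facts from the two copies, weighted by the product of their weights.

Read the new values as variables. Let $\Theta$ be the signed, weighted sum of $\hat a$ over these choices in all windows.

Since repetitions contribute zero, we may sum over sequences of $j$ added facts with a factor $1/j!$. Now expand $\hat a$ into splittings. In a splitting, join two non-outer variables if they share an atom or are ends of links of the same window. Call the connected classes *clusters*.

Each cluster lies in one copy. If we group terms that differ only in the choice of copies, the sum over copies factors over the clusters. A cluster with links but without $f$ contributes $1-1=0$, and a cluster containing $f$ contributes 1.

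*The sum can be made nonzero.* Use as each background the atoms inside the original window other than $f$, each with its own indeterminate weight. Weights of repeated atoms add. The coefficient of the product of all indeterminates is a combination of $a(F')$ over splittings $F'$ of the windows of $F$.

In a surviving splitting, each $f$ is connected to a link, so there is still a host system of order $n$. By the choice of $F$, only $F$ itself contributes. The coefficient is $a(F)\neq0$. Hence $\Theta\ne0$ for some rational backgrounds.

*Finitely many backgrounds suffice.* Apply (FS) over $S\cup\{u,v\}$. For a background $z$, let $M(z)$ list the total weight of its subsets for each type and each set of ground facts. This vector has fixed dimension, and $\Theta$ depends linearly on $M(z)\otimes M(z)$.

Fix a finite list of backgrounds whose tensors span all such tensors. The list depends only on $\varphi$ and $S$. One window at a time, we can replace each background by a member of the list while keeping $\Theta\ne0$.

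*Pairing windows.* As $n$ is large, many hosts have the same triple of backgrounds and the same triple of atoms $f$. Identify some of these hosts with the vertices of a wall of treewidth greater than $k$. Properly color the edges of the wall with three colors. For an edge of color $i$, pair the $i$-th windows of its endpoints.

A pair has four copies of one background, two atoms $f_1,f_2$, and two sets of links. Consider three placements, where "$1-2$" means copy 1 with sign $+$ or copy 2 with sign $-$.

| | $f_1$ | $f_2$ | First links | Second links |
|---|---|---|---|---|
| I | 1 | 3 | $1-2$ | $3-4$ |
| II | 3 | 1 | $1-2$ | $3-4$ |
| III | 1 | 1 | $1-2$ | $1-2$ |

Placement I is the original one, and II gives the same patterns. Placement III repeats an atom and contributes zero. Using I + II − III at every pair therefore multiplies $\Theta$ by a power of two.

Expand this sum into splittings as before. Suppose that, at some pair, the two sets of links lie in different clusters. All three placements give zero unless each of these clusters contains one of $f_1,f_2$. In that case exactly one of I and II contributes, and III cancels it.

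Since the total is nonzero, some essential splitting has the two sets of links in one cluster at every pair. Its hosts are intact, and paired hosts are joined by internally disjoint paths. It has the wall as a minor, which contradicts the treewidth bound. ∎

### B.2 Proof of Lemma 6

Let $q=5(k+1)$. A *broom* is a tree with exactly $q$ leaves, each adjacent to a vertex of degree two. Its *legs* are the edges at the leaves. A graph has a $q$-spider minor exactly when it contains a broom.

*Packing and covering.* We use the standard greedy argument for bounded treewidth [20]. In a rooted tree decomposition of width $k$, repeatedly choose a deepest node whose subtree contains a broom on the remaining vertices. Remove the set $W_i$ of remaining vertices of that subtree.

The chosen bags meet every broom. Otherwise, consider the first $W_i$ met by a broom that avoids them. That broom would lie below a child of the chosen node, contrary to the choice of the node.

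Each round gives a disjoint broom. It thus suffices to bound the number of disjoint brooms in essential patterns. Suppose that an essential $F$ has $n$ of them, with $n$ large. Fix an atom for each of their edges. Replace $F$ by an essential splitting with the most variables that keeps these brooms intact.

*Separating the brooms.* On $G(F)$, the procedure runs for at least $n/(k+1)$ rounds. The chosen nodes form a forest under ancestry, and at least half have at most one child in it. For such a node, let $X_i$ be the union of its bag and the bag of that child, if there is one. Then $|X_i|\le2k+2$, and all neighbors of $W_i\setminus X_i$ lie in $W_i\cup X_i$.

By the sunflower lemma, many of the $X_i$ have a common pairwise intersection $A$. Each $X_i$ meets at most $2k+2$ sets $W_j$. We can therefore retain a number of indices that tends to infinity with $n$, such that the $W_i$ avoid $A$ and the sets
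$$Y_i=(W_i\cup X_i)\setminus A$$
are disjoint. In $G(F)-A$, only vertices of $X_i$ connect $Y_i$ to the outside.

*Finding hosts.* Take a broom in $Y_i$ and delete the vertices of its legs from the graph induced on $Y_i$. Call the component containing the rest of the broom the *core*.

Forbid every leg that meets $X_i$. For each non-core component that meets $X_i$, also forbid one adjacent leg, if there is one. At most $2k+2$ legs are forbidden.

Declare adjacent legs to be in conflict. For each non-core component adjacent to at least two legs, also put one pair of those legs in conflict. The conflict graph is a minor of $G(F)$, so it is $(k+1)$-colorable. We can thus choose three legs that are neither forbidden nor in conflict.

Let the host consist of the core, the unchosen legs, and the components adjacent to those legs. Let each window consist of a chosen leg and the non-core components adjacent to that leg alone. These windows avoid $X_i$ and have outside neighbors only in the host. So $G(F)-A$ has a host system of large order.

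*Making $A$ constant.* Each variable of $A$ has at most $q$ positions in the original $n$ brooms. Use these as the chosen positions in (2), with $\Gamma=\{\pm1\}^q$. For a map $\gamma$ from all positions of $A$ to $\Gamma$, form $F^\gamma$ over $S_0\cup(A\times\Gamma)$ as in Appendix A.3.

By (1), $a(F^\gamma)$ is the sum of $a(F')$ over the splittings of $A$ on whose parts $\gamma$ is constant. By (2), only splittings that keep the brooms intact survive in $\sum_\gamma\chi(\gamma)a(F^\gamma)$. The choice of $F$ gives
$$\sum_\gamma\chi(\gamma)\,a(F^\gamma)=|\Gamma|^{|A|}a(F)\neq0 .$$
Some $F^\gamma$ is therefore essential, and its graph is $G(F)-A$. It uses at most $2^q(2k+2)$ new constants, independently of $n$. This contradicts Lemma B.1. ∎

## C The Recurrence for Path-Like Patterns

### C.1 Graph Facts

A *strand* is a connected graph with no spider and no cycle of length at least five. A *cap* $(c,K)$ consists of a connected set $K$ of at least two vertices and a vertex $c$ that is its only outside neighbor. Given a cap, let $L_i$ be the set of vertices outside $K$ at distance $i$ from $c$.

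By Dirac's theorem [19], a 2-connected graph with a sufficiently long path has a long cycle. So there is a constant $b$ such that a path in a strand has at most $b$ edges in each biconnected component. Where the path moves to the next such component, it passes a cut vertex that separates its two sides.

**Lemma C.1.** There is a constant $\ell$ such that every strand $G$ has the following properties.

- (a) A longest path meets every edge. The matching number is bounded in terms of the radius.
- (b) For a cap and $i\ge1$, the edges between $L_i$ and $L_{i+1}$ form a star, if there are any.
- (c) If $U$ is connected and $G-U$ has matching number greater than $\ell$, then some cap is disjoint from $U$.
- (d) Two disjoint caps and a path between them together meet every edge.
- (e) If $G$ has a path with $b+2$ edges, it has a *short* cap, meaning that $K$ lies within distance $b+1$ of $c$.

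*Proof.* (a) An edge disjoint from a longest path gives a path of length two leaving it. This creates a spider or a longer path. Also, the ends of a path with $p$ edges are at distance at least $p/b$.

(b) Extend two disjoint such edges toward $c$ in a breadth-first tree. The vertex where the paths meet is the center of a spider whose third branch runs toward $K$. So the edges pairwise intersect, and they form a bipartite graph.

(c) At most two components of $G-U$ contain an edge, since there is no spider minor. For large $\ell$, part (a) gives a long path in one of them. Take a cut vertex of $G$ that separates this path into two parts of at least two vertices each. At least one part lies in a component that avoids $U$.

(d) Otherwise a path of length two leaves the connecting path. The branches toward the two caps complete a spider.

(e) A longest path $v_0v_1\cdots$ changes biconnected component at some $v_j$ with $2\le j\le b+1$. Take $c=v_j$, and let $K$ be the component of $G-c$ containing $v_0$. A vertex of $K$ at distance greater than $j$ from $c$ would give a longer path. ∎

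### C.2 Proof of Lemma 7

Let $\lambda=\nu+\theta$ be a regular linear form, where $\nu$ is a liftable linear form and the graphs of $\theta$ are strands.

**Step 1: A finite-dimensional space.** A *prefix* is a connected pattern $A$ over $S\cup\{y\}$ that contains $y$ and has a cap *avoiding $y$*. This means that no variable of $K$ shares an atom with $y$.

For a connected set $U$ of variables of $F$, let $N(U)$ be its set of outside neighbors. Let $F[U]$ consist of the atoms meeting $U$, and $F/U$ of the remaining atoms. In both, replace all variables of $N(U)$ by $y$.

Define $R_A^\lambda(y)$ by replacing each pattern $F$ of $\lambda$ with the sum of $F/U$ over all $U$ and all isomorphisms $A\cong F[U]$. Then
$$E_yR_A^\lambda=\partial_AE_y\lambda.\tag{3}$$
This series is regular. Writing $E_y\lambda=g(\lambda_1,\dots,\lambda_s)$, the chain rule shows that the $R_A^\lambda$ span a space $V$ of dimension at most $s$.

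Let $V_0\subseteq V$ contain the series whose matching numbers are all at most $\ell$. Choose prefixes $A_1,\dots,A_d$ whose series $R_1,\dots,R_d$ form a basis modulo $V_0$, and write
$$R_A^\lambda-\sum_j\beta_j(A)R_j\in V_0.\tag{4}$$
Each $\beta_j(A)$ is a fixed linear combination of the coefficients in $R_A^\lambda$ of finitely many patterns $C$ with matching number greater than $\ell$.

If $C=F/U$ for a pattern $F$ of $\theta$, then $C$ has a cap avoiding $y$. This follows from Lemma C.1(c) applied to $U\cup N(U)$.

**Step 2: Cutting each pattern once.** Fix a pattern $F$ of $\theta$, a cap, and $i\ge2$. Call $U$ *admissible* if $N(U)\ne\emptyset$ and
$$U=K\cup L_0\cup\dots\cup L_{i-1}\cup I\qquad\text{for some }I\subseteq L_i .$$
Admissibility can be read from $F[U]$ and the cap. It says that all variables of $F[U]$ outside $K$ have distance at most $i$ from $c$, and that those sharing an atom with $y$ have distance at least $i-1$.

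Let $h$ assign values to the variables, with distinct values on adjacent variables. Let $B_U$ be the set of variables in $U$ that have a neighbor outside $U$. Define
$$f(U,y)=\prod_{u\in I}\big(1-\mathbb I[h(u)=y]\big)-\mathbb I\big[B_U\subseteq I\text{ and }h\text{ is constant on }B_U\big].$$
This depends only on $F[U]$, the cap, $y$, and the restriction of $h$ to $U$. We claim that if $L_{i+1}\ne\emptyset$, then
$$\sum_{y}\ \sum_{\substack{U\text{ admissible}\\ h(N(U))=\{y\}}}f(U,y)=1.\tag{5}$$

Let $B$ be the set of vertices in $L_i$ that have a neighbor in $L_{i+1}$. Let $\delta$ and $\delta'$ indicate that $h$ is constant on $B$ and on $L_{i+1}$, respectively. By Lemma C.1(b), these two sets are the sides of a star, so at least one indicator equals 1.

The product term in $f$ forces $I=\{u\in L_i:h(u)\ne y\}$. It contributes exactly when every edge of the star has an endpoint of value $y$. That happens exactly when one whole side has value $y$, so its total is $\delta+\delta'$.

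The subtracted term forces $I=L_i$, and its total is $\delta\delta'$. Since $\delta+\delta'-\delta\delta'=1$, identity (5) follows.

**Step 3: The recurrence.** Fix a basis prefix $A_e$ and its cap, and rename its constant $y$ to $x$. Take $i$ larger than its number of variables by at least two. Insert (5) into the sum defining $R_{A_e}^\theta(x)$.

By Lemma C.1(a), the patterns with $L_{i+1}=\emptyset$ contribute small series both before and after the insertion. Grouping terms by $A=F[U]$ gives
$$R_{A_e}^\theta(x)\approx\sum_y\sum_A f_{e,A}(x,y)\,R_A^\theta(y).\tag{6}$$

Here $f_{e,A}$ sums over the occurrences of $A_e$ in $A$, taken as in Step 1, for which $A$ is admissible. It deletes the occurrence, replaces its neighbors by $x$, applies the factor $f$, and divides by $\mathrm{aut}(A)$. Expanding $f$ amounts to replacing a subset of $I$ by $y$ with alternating signs, or identifying the variables of $B_U$. Only prefixes $A$ of bounded matching number arise, and we restrict the sum to them.

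Both sides of (6) are obtained from $\theta$ by the operations of Lemma 2(a,b). The same operations applied to $\nu$ give liftable series. We may therefore replace $\theta$ by $\lambda$ in (6). The $V_0$ terms of (4) contribute a small series, so
$$R_e(x)\approx\sum_j\sum_yT_{ej}(x,y)R_j(y),\qquad T_{ej}=\sum_A\beta_j(A)f_{e,A}.\tag{7}$$

**Step 4: The transitions are liftable.** By the description of $\beta_j$, the series $T_{ej}$ is obtained from $\lambda$ by the operations of Lemma 2(a,b). They select patterns $F$ in which $F[U]$ is an admissible extension of $A_e$ and $F/U$ is one of the fixed patterns $C$. The contribution of $\nu$ is liftable.

A contributing pattern of $\theta$ has two disjoint caps, one in $A_e$ and one in $C$, joined by a path of bounded length. Let $O$ consist of the atoms meeting the two sets $K$, together with one atom on each edge of the path. Take the vertices of the path as $X$. Only finitely many patterns $O$ arise.

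By Lemma C.1(d), $D_O\theta$ is edgeless. So the regular series $E_X^\kappa D_O\lambda$ is a liftable series plus a small one, and Lemma 5 makes it liftable. Hence $D_O\theta$ is liftable.

By Lemma 4(b), the part of $\theta$ on patterns containing some such $O$ is liftable. This part includes every contributing pattern, so $T_{ej}$ is liftable.

**Step 5: Solving the recurrence.** Let $\Delta_e(x)$ be the left side of (7) minus its right side. We show that $E_x\Delta_e$ is weakly liftable.

Fix a finite $X\ni x$. Call an input *covered* if each of its binary facts has a value in $S\cup X$. On covered inputs, patterns with an edge vanish and edgeless patterns remain linearly independent. It thus suffices to find a liftable series that agrees with $E_X\Delta_e$ on covered inputs.

The term $R_e(x)$ and the terms with $y\in X$ are handled by (3), Lemma 5 and Step 4. For $y\notin X$, the input is also covered by $X\cup\{y\}$. On such an input, $R_j(y)$ agrees with $E_y^{-1}$ applied to the edgeless part of $E_{X\cup\{y\}}R_j$, which is liftable. Multiplying by $E_XT_{ej}$ and summing over $y$ preserves liftability.

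Since $\Delta_e\approx0$, Lemma 5 now shows that $\Delta_e$ is liftable. We have the exact system
$$R_e(x)=\Delta_e(x)+\sum_j\sum_yT_{ej}(x,y)R_j(y).$$
No $T_{ej}$ has a constant term. Each degree of $R_e$ is therefore obtained from lower degrees by polynomially many gates, reusing the names $x$ and $y$. So every $R_e$ is liftable. The members of $V_0$ are liftable by (3) and Lemma 5, and hence all of $V$ is liftable.

**Step 6: Summing over the first cap.** Let $n(F)$ count the pairs $(c,v)$ such that the component $K$ of $G(F)-c$ containing $v$ gives a short cap. Let $n\theta$ be $\theta$ with the coefficient of each $F$ multiplied by $n(F)$.

Repeat Step 3 with $i=2$. This time sum over these pairs in place of the occurrences of $A_e$, and delete no atoms. Writing $f_A$ for the resulting factors, we obtain
$$n\theta\approx\sum_j\sum_y u_j(y)R_j(y),\qquad u_j=\sum_A\beta_j(A)f_A .$$
To show that $u_j$ is liftable, consider one of the patterns $C$ that define $\beta_j$. If $C$ has no cap avoiding $y$, only $\nu$ contributes to its coefficient, and Lemma 2 applies.

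Otherwise use (3). The coefficient of $C$ in $R_A^\lambda$ is a fixed linear combination of the constant terms of $\partial_A\partial_{C'}E_y\lambda$. Here $C'$ ranges over the finitely many patterns that give $C$ when some variables are replaced by $y$.

Each $C'$ retains the cap. If the component containing the cap lacks $y$, the constant term is zero, because the patterns of $\lambda$ are connected. If it contains $y$, that component is a prefix $A'$. Then $\partial_{C'}E_y\lambda$ is a derivative of $E_yR^\lambda_{A'}$, and is liftable by Step 5. The corresponding part of $u_j$ is obtained from this series by the operations of Lemma 2(a,b).

Thus every $u_j$ is liftable, and $n\theta\approx0$. Lemma 2(c) removes the factor $n(F)$ wherever it is nonzero. The patterns of $\theta$ with $n(F)=0$ form a small series, by Lemma C.1(a,e). Therefore $\lambda\approx0$. Since $\lambda$ is regular, Lemma 5 shows that it is liftable. ∎
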